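# How Far Orthogonal Separability Can Be Relaxed: A Sharp Complexity Threshold for ReLU Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Pilanci showed that two-layer ReLU networks with weight decay can be trained to global optimality in polynomial time on orthogonal separable data, where $y_iy_jx_i^Tx_j\ge0$. We determine how far this hypothesis can be weakened. Call a dataset $\kappa$-separable if $y_iy_jx_i^Tx_j\ge-\kappa\gamma^2$, where $\gamma$ is the best margin attainable with one positive and one negative neuron. Every linearly separable dataset is $\kappa$-separable for some $\kappa$. (i) For $\kappa\le1$, a two-neuron convex program solves the max-margin problem exactly. For every $\kappa>1$, there is no polynomial-time approximation scheme unless P = NP. (ii) For $\kappa>1$, the same program has relative error at most $(\sqrt\kappa-1)^2/(2\sqrt\kappa)$. Improving this error by more than a universal constant factor is NP-hard, for every $\kappa$. (iii) For the hinge loss, the same bounds hold with $1+\kappa$ in place of $\kappa$, so exact tractability ends at orthogonal separability itself.

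**Keywords:** Neural networks, convex optimization, orthogonal separability, hardness of approximation

## 1 Introduction

Training a regularized ReLU network is hard in general, and much of its theory concerns datasets whose global optimum can be written down. The standard example is orthogonal separability. In the classification of Wang and Pilanci [17], it is the one regime with an exact polynomial-time algorithm. A single inner product of the wrong sign, however small, takes a dataset out of this regime.

In this paper, we measure such violations against the squared margin and find the complexity of training at every level $\kappa$ of violation. Our contributions are the following.

- We locate the exact boundary of tractability. It is $\kappa=1$ for the max-margin problem and $\kappa=0$ for the hinge loss.
- Beyond the boundary, we give approximation guarantees and NP-hardness results whose relative errors agree up to a universal constant.
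- Under the Small-Set Expansion Hypothesis, we also identify the leading constant for the max-margin problem as $\kappa\downarrow1$.

Table 1 summarizes the classification.

| Dataset | Max-margin | Hinge loss |
|---|---|---|
| $\kappa=0$ | exact [17] | exact [17] |
| $0<\kappa\le1$ | exact | $\Theta(\kappa^2)$ |
| $1<\kappa\le2$ | $\Theta((\kappa-1)^2)$ | $\Theta(1)$ |
| $\kappa>2$ | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |

*Table 1: The best relative error attainable in polynomial time, assuming P ≠ NP.*

### 1.1 Related work

Orthogonal separability was introduced by Phuong and Lampert [12], and global margin maximization on such data is studied in [10]. The closest work is [17], which treats $\kappa=0$ using the convex duality of [13]. Our program reduces to theirs on orthogonal separable data. They also state hardness for relative error $\sqrt{84/83}-1$ on unrestricted data, which we do not use.

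Convex programs with two distinct neurons appear for leaky ReLU networks in [15] and in Frei et al. [4]. The latter prove global optimality on nearly orthogonal data, with a fixed second layer and a tolerance that vanishes in the ReLU limit. Vardi et al. [16] observe that one neuron can be arbitrarily suboptimal on two nearly antipodal points. Kim and Pilanci [9] obtain approximation guarantees for Gaussian data.

Other hardness results concern training with a prescribed number of neurons [5, 6], infinite-width interpolation [3], and the little Grothendieck problem [2], which is the computation of the radius of a centred zonotope. These works do not describe how the complexity depends on the violation of orthogonal separability.

### 1.2 Overview of our results

Let $x_1,\dots,x_n\in\mathbb Q^d$ have labels $y_i\in\{\pm1\}$. Write $s_i=y_ix_i$ and $I_\pm=\{i:y_i=\pm1\}$. For a network $f(x)=\sum_j\alpha_j(w_j^Tx)_+$, put $\|f\|=\sum_j|\alpha_j|\|w_j\|$. This is the weight decay $\frac12\sum_j(\alpha_j^2+\|w_j\|^2)$ after optimal rescaling of each neuron. With no restriction on the width, define

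$$P=\inf\{\|f\|: y_if(x_i)\ge1\ \forall i\},\qquad P^\ell=\inf_f\sum_i\ell(y_if(x_i))+\beta\|f\|.$$

Here $\beta>0$, and $\ell:\mathbb R\to[0,\infty)$ is convex and nonincreasing. The hinge loss is $\ell(z)=(1-z)_+$. Our lower bounds hold already for computing the value.

`Approx-Value` (respectively `Approx-Value-Hinge`)

- Input: a dataset (and $\beta>0$).
- Goal: find $p$ with $P\le p\le(1+\epsilon)P$ (respectively, with $P^{\rm hinge}$ in place of $P$).

Our algorithm outputs a network $(u_+^Tx)_+-(u_-^Tx)_+$. Its margin on sample $i$ is at least the concave function

$$g_i(u)=u_\pm^Tx_i-(u_\mp^Tx_i)_+\qquad(i\in I_\pm).$$

Hence the convex programs

$$Q=\min\{\|u_+\|+\|u_-\|: g_i(u)\ge1\ \forall i\},\tag{1}$$

$$Q^\ell=\min_u\sum_i\ell(g_i(u))+\beta(\|u_+\|+\|u_-\|)\tag{2}$$

satisfy $P\le Q$ and $P^\ell\le Q^\ell$. Program (1), and program (2) for the hinge loss, are second-order cone programs. They can be solved to any prescribed accuracy in polynomial time.

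If $u$ is feasible for (1), then $s_i^T(u_+-u_-)\ge1$ for all $i$. Conversely, if $s_i^Tw\ge1$ for all $i$, then $(w,-w)$ is feasible. So (1) is feasible exactly for linearly separable data, and $\gamma:=1/Q$ lies between half the linear margin and the linear margin.

**Definition.** A dataset is *$\kappa$-separable* if it is linearly separable and $s_i^Ts_j\ge-\kappa\gamma^2$ for all $i,j$.

For nonzero samples, $0$-separability is orthogonal separability. Define

$$\rho(\kappa)^2=\max_{0\le t\le1}(1-t)(1+\kappa t),\qquad\text{so that}\qquad \rho(\kappa)=\begin{cases}1,&\kappa\le1,\\[2pt] \dfrac{1+\kappa}{2\sqrt\kappa},&\kappa>1.\end{cases}$$

**Theorem 1 (main results).** *There is a universal constant $c>0$ such that the following hold on $\kappa$-separable datasets.*

- *We have $P\le Q\le\rho(\kappa)P$. In particular, (1) gives a globally optimal network when $\kappa\le1$.*
- *For every $\kappa>1$, `Approx-Value` is NP-hard with $\epsilon=c\,(\rho(\kappa)-1)$.*
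- *We have $P^\ell\le Q^\ell\le\rho(1+\kappa)P^\ell$ for every $\ell$ and $\beta$.*
- *For every $\kappa>0$, `Approx-Value-Hinge` is NP-hard with $\epsilon=c\,(\rho(1+\kappa)-1)$.*

For normalized data, there is a consequence that does not mention the margin: the tolerable violation has order exactly $1/n$.

**Corollary 2.** *Consider datasets whose samples have a common norm $R>0$ and satisfy $s_i^Ts_j\ge-AR^2/n$. For $A=1/5$, program (1) gives a globally optimal network. For $A=9N^2$ with an integer $N>20$, approximating $P$ within any factor below $N/20$ is NP-hard.*

The lower bounds follow from Theorems 5–7, and the upper bounds are Theorems 9 and 11.

## 2 Convex duality and zonotopes

For $\lambda\in\mathbb R^n_{\ge0}$, define

$$H(\lambda)=\max_{\|w\|\le1}\Big|\sum_i\lambda_iy_i(w^Tx_i)_+\Big|,\qquad K_\pm=\Big\{\sum_{i\in I_\pm}b_i\lambda_ix_i: b_i\in[0,1]\Big\}.$$

The quantity $H(\lambda)$ is the Hausdorff distance between the zonotopes $K_+$ and $K_-$ [1, 17]. We need only the following part of this theory. A *subset sum* of $K_\pm$ is a point obtained with all $b_i\in\{0,1\}$.

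**Lemma 3.**

(a) *If every subset sum of either zonotope is within distance $h$ of the other zonotope, then $H(\lambda)\le h$.*

(b) *Every network satisfies $\sum_i\lambda_iy_if(x_i)\le H(\lambda)\|f\|$. Hence $H(\lambda)\le h$ with $h>0$ implies $P\ge\sum_i\lambda_i/h$.*

(c) *If all $\lambda_i\le1$ and $H(\lambda)\le\beta$, then $P^{\rm hinge}\ge\sum_i\lambda_i$.*

*Proof.* Given $w$, let $a$ be the sum of $\lambda_ix_i$ over those $i\in I_+$ with $w^Tx_i>0$. For every $\zeta\in K_-$, we have $\sum_i\lambda_iy_i(w^Tx_i)_+\le w^T(a-\zeta)$. This and the symmetric inequality give (a). Summing over neurons gives (b). Part (c) follows from (b) and $(1-z)_+\ge\lambda_i(1-z)$. ∎

## 3 Connections to colouring and parity

When $\kappa>1$, it can pay to switch each positive neuron off on a different set of positive samples. Our first reduction adds negative samples that penalize every such set that is not independent in a given graph. These samples must raise the two-neuron cost by a relative amount of only $O(\kappa-1)$, or the dataset would leave the class.

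For a multigraph $(V,E)$, let $\mu$ be the law of a random endpoint of a random edge. Let $p(S)$ be the fraction of edges contained in $S\subseteq V$.

**Lemma 4.** *There is $\delta\in(0,1/6]$ such that it is NP-hard to distinguish the following cases.*

- *YES: $V$ is partitioned into three independent sets of measure $1/3$.*
- *NO: every $S\subseteq V$ satisfies $\mu(S)\le1/3-\delta+3p(S)$.*

### 3.1 Negative results

Below, $r_0$ is a sufficiently large absolute integer constant.

**Theorem 5.** *For every integer $r\ge r_0$, `Approx-Value` is NP-hard on $(1+67/r)$-separable datasets with $\epsilon=\delta/(5r^2)$.*

**Theorem 6.** *For every integer $r\ge r_0$, `Approx-Value-Hinge` is NP-hard on $(11/r)$-separable datasets with $\epsilon=\delta/(500r^2)$.*

For large $\kappa$, we use parity equations to make the two zonotopes nearly coincide.

**Theorem 7.** *For every integer $N>20$, both $P$ and $P^{\rm hinge}$ are NP-hard to approximate within any factor below $N/20$ on $144N^2$-separable datasets. The hard datasets have a common norm $R$ and satisfy $s_i^Ts_j\ge-9N^2R^2/n$.*

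These theorems give the lower bounds of Theorem 1. For $\kappa\ge1$,

$$\rho(\kappa)-1\le\min\{(\kappa-1)^2/8,\ \sqrt\kappa/2\}.$$

If $\kappa\ge480^2$, Theorem 7 with $N=\lfloor\sqrt\kappa/12\rfloor$ gives hardness with $\epsilon=\sqrt\kappa/500$ for both problems. For smaller $\kappa$, apply Theorem 5 with $r=\max\{r_0,\lceil67/(\kappa-1)\rceil\}$ and Theorem 6 with $r=\max\{r_0,\lceil11/\kappa\rceil\}$. The resulting errors are $\Omega(\min\{1,(\kappa-1)^2\})$ for $\kappa>1$ and $\Omega(\min\{1,\kappa^2\})$ for $\kappa>0$, which suffices in this bounded range.

A stronger assumption gives the exact constant near the threshold.

**Theorem 8.** *Assume the Small-Set Expansion Hypothesis [14], and fix $c'\in(0,1)$. For all $\kappa>1$ sufficiently close to $1$, `Approx-Value` is NP-hard on $\kappa$-separable datasets with $\epsilon=c'(\rho(\kappa)-1)$, even when all labels are positive. The optimal relative error is therefore $(1/8+o(1))(\kappa-1)^2$ unless P = NP.*

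The proofs are in Appendix A.

## 4 Exact computation and approximation for the max-margin problem

**Theorem 9.** *Every $\kappa$-separable dataset satisfies $Q\le\rho(\kappa)P$.*

*Proof.* Let $u$ solve (1). Slater's condition holds by scaling. So there are multipliers $\lambda_i\ge0$ with $\lambda_i(g_i(u)-1)=0$, and subgradients $b_i\in[0,1]$ of the ReLU terms in $g_i$, such that

$$q_\pm:=\sum_{i\in I_\pm}\lambda_ix_i-\sum_{i\in I_\mp}b_i\lambda_ix_i\in\partial\|u_\pm\|.\tag{3}$$

Taking inner products with $u_\pm$ and adding gives $Q=\sum_i\lambda_ig_i(u)=\sum_i\lambda_i$.

For $S\subseteq I_+$, put

$$a'=\sum_{i\in S}\lambda_ix_i,\qquad a=q_+-a'.\tag{4}$$

The vector $a$ is the subset sum over $I_+\setminus S$ minus a point of $K_-$. By Lemma 3 and the symmetry between the classes, it suffices to prove $\|a\|\le\rho(\kappa)$.

If $S$ is empty, this follows from (3). Otherwise $u_+\ne0$ and $q_+=u_+/\|u_+\|$. Write $\sum_{i\in S}\lambda_i=tQ$. Feasibility gives $q_+^Tx_i\ge1/Q$ for $i\in I_+$, so $q_+^Ta'\ge t$.

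Both $a$ and $a'$ are nonnegative combinations of the $s_i$, with total coefficients at most $(1-t)Q$ and $tQ$. Thus $-a^Ta'\le\kappa t(1-t)$, and

$$\|a\|^2=1-q_+^Ta'-a^Ta'\le(1-t)(1+\kappa t)\le\rho(\kappa)^2.\qquad∎$$

*Proof of Corollary 2.* The hardness is Theorem 7. For $A=1/5$, every probability vector $b$ satisfies

$$\Big\|\sum_ib_is_i\Big\|^2\ge R^2\sum_ib_i^2-\frac{R^2}{5n}\ge\frac{4R^2}{5n}.$$

The linear margin is the distance from the origin to the convex hull of the $s_i$. So $\gamma^2\ge R^2/(5n)$, and the dataset is $1$-separable. ∎

The factor in Theorem 9 is attained.

**Proposition 10.** *For every rational $\kappa>1$, some $\kappa$-separable dataset has $Q=\rho(\kappa)P$.*

*Proof.* Put $t=(\kappa-1)/(2\kappa)$, and choose $n$ with $tn$ an integer. Take positive samples $x_i=(1,z_i)$, where $z_i^Tz_j=(1+\kappa)(n\mathbf 1[i=j]-1)$. Since $\sum_iz_i=0$, we have $Q=1$, and the dataset is $\kappa$-separable.

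For $|S|=tn$, the vector $a_S=\frac1n\sum_{i\notin S}x_i$ has norm $\rho(\kappa)$, and $a_S^Tx_i=1+\kappa t$ for $i\notin S$. The average of $(a_S^Tx)_+/\rho(\kappa)^2$ over these sets is therefore feasible. Its norm is $1/\rho(\kappa)$. Theorem 9 gives equality. ∎

## 5 Approximation bound for general losses

**Theorem 11.** *Every $\kappa$-separable dataset satisfies $Q^\ell\le\rho(1+\kappa)P^\ell$.*

*Proof.* At an optimum $u$ of (2), there are $\lambda_i\ge0$ with $-\lambda_i\in\partial\ell(g_i(u))$ such that (3) holds with $\beta\,\partial\|u_\pm\|$ on the right. As before, $\sum_i\lambda_ig_i(u)=\beta(\|u_+\|+\|u_-\|)$. The subgradient inequality gives, for every network $f$,

$$\sum_i\ell(y_if(x_i))\ge Q^\ell-\sum_i\lambda_iy_if(x_i)\ge Q^\ell-H(\lambda)\|f\|.$$

Since $\ell\ge0$, it suffices to show $H(\lambda)\le\rho(1+\kappa)\beta$.

Define $a,a'$ by (4), and let $w$ be a unit vector with $w^Ts_i\ge\gamma$ for all $i$. Then $-s_i^Ts_j\le\kappa(w^Ts_i)(w^Ts_j)$, so

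$$-a^Ta'\le\kappa(w^Ta)(w^Ta')\le\frac\kappa2\big(\|a\|\|a'\|+a^Ta'\big).$$

The second step is Buzano's inequality, which holds because $2ww^T-I$ is orthogonal. Thus $-a^Ta'\le\frac{\kappa}{2+\kappa}\|a\|\|a'\|$. Completing the square gives

$$\beta^2\ge\|a+a'\|^2\ge\Big(1-\frac{\kappa^2}{(2+\kappa)^2}\Big)\|a\|^2=\frac{\|a\|^2}{\rho(1+\kappa)^2}.$$

The other class is symmetric, and Lemma 3(a) applies. ∎

## 6 Conclusion

For margin maximization, orthogonal separability can be violated by exactly one squared margin before training becomes NP-hard. For the hinge loss, every fixed positive multiple of the squared margin is too much. In both cases, the relative error of a two-neuron convex program is within a universal constant of the best that any polynomial-time algorithm can guarantee, at any width. We have not optimized this constant, and the exact approximation threshold at a fixed $\kappa$ beyond the boundary remains open.

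## Appendix A. Proofs in Section 3

We specify vectors through their Gram matrices, which together with the labels determine all our optimal values. A rational positive semidefinite matrix can be realized by rational vectors in polynomial time. Take an $LDL^T$ factorization, write each positive pivot as $a/b=ab/b^2$, and use the binary expansion of $ab$ to write it as a sum of squares.

All constants in $O(\cdot)$ are absolute. We use the following fact twice. Given $b:E\to[0,1]$, let $h(v)$ be the average of $b$ over the edges at $v$. For any vectors $z_v$,

$$\mathbb E_{e=\{v,v'\}}\Big[b(e)\frac{z_v+z_{v'}}2\Big]=\mathbb E_\mu[h(v)z_v],\qquad \mathbb E_\mu h^2\le\mathbb E_\mu h=\mathbb E_eb.\tag{5}$$

### A.1 Proof of Lemma 4

By Petrank [11] (see also [7]), there is $\delta_0\in(0,1]$ for which the following is NP-hard: distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a $\delta_0$ fraction of the edges monochromatic.

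We use the classical product with a triangle. Discard isolated vertices, and replace each vertex $v$ by $\{v\}\times\mathbb Z_3$. For each original edge $\{v,v'\}$, add a prism with nine edges: the two triangles and the three edges $\{(v,j),(v',j)\}$. A proper colouring $\chi$ gives the partition into the sets $\{(v,\chi(v)+j)\}_v$, for $j\in\mathbb Z_3$.

In the NO case, given $S$, colour $v$ by some $j$ with $(v,j)\in S$, or arbitrarily if there is none. Suppose a prism has $m$ edges inside $S$. Then it contains at most $2+m$ points of $S$. If $m=0$ and it contains two points, the original edge is properly coloured. So in all cases it contains at most $2-\mathbf 1[\text{monochromatic}]+2m$ points of $S$.

Averaging over prisms gives $6\mu(S)\le2-\delta_0+18p(S)$. Take $\delta=\delta_0/6$. ∎

### A.2 Proof of Theorem 5

**Construction.** Take $r$ disjoint copies of the graph of Lemma 4. Their vertex set is $\Omega=V\times[r]$, with the product of $\mu$ and the uniform measure. For $\omega=(v,k)$ and $\omega'=(v',k')$, prescribe

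$$z_\omega^Tz_{\omega'}=\frac{2\cdot\mathbf 1[\omega=\omega']}{\Pr[\omega]}+2\cdot\mathbf 1[k=k']-2-\frac2r.$$

Write $Z(h)=\mathbb E[h(\omega)z_\omega]$, and let $\bar h_k$ be the mean of $h$ on copy $k$. The prescribed quadratic form is

$$\|Z(h)\|^2=2\operatorname{Var}(h)+\tfrac2r\operatorname{Var}_k(\bar h_k).$$

It is nonnegative, so the vectors exist. Also $Z(1)=0$ and $\|Z(h)\|^2\le3\,\mathbb Eh^2$.

Let $L=r/32$. The samples are

$$x_\omega=(1,z_\omega,0)\ \text{ with label }+1,\qquad x_{e,k}=\Big(-\frac32,\,-\frac{z_{v,k}+z_{v',k}}2,\,L\Big)\ \text{ with label }-1,$$

for $\omega\in\Omega$, $e=\{v,v'\}\in E$ and $k\in[r]$.

All signed inner products are at least $-(1+2/r)$. The pair $u_+=(1,0,0)$, $u_-=(0,0,1/L)$ shows that $Q\le1+32/r$. So the dataset is $(1+67/r)$-separable for large $r$.

For $S\subseteq\Omega$, let $S_k\subseteq V$ be its part in copy $k$. Put $\nu_k=\mu(S_k)$, $\tau=\sum_k\nu_k$ and $t=\tau/r$. Define

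$$a_S=\mathbb E\big[\mathbf 1[\omega\notin S]\,x_\omega\big]=(1-t,-Z(\mathbf 1_S),0).$$

Direct calculation gives

$$\|a_S\|^2=1+\frac{2\sum_k\nu_k^2-(1+2/r)\tau^2}{r^2},\tag{6}$$

$$a_S^Tx_{v,k}=1+(1+2/r)t-2\nu_k/r\qquad\text{if }(v,k)\notin S,\tag{7}$$

$$a_S^Tx_{e,k}=|e\cap S_k|-\tfrac32+O(1/r)\qquad\text{if }\tau\le2.\tag{8}$$

Write $B(\nu)=\big(1+(1-2/r)\nu^2/r^2\big)^{1/2}$.

**YES case.** The colour classes of the individual copies partition $\Omega$ into $3r$ sets $S$. Each has $\|a_S\|=B(1/3)$. By (8), each $(a_S^Tx)_+$ vanishes on all negative samples.

By (7), the sum $\sum_{S\not\ni\omega}a_S^Tx_\omega$ does not depend on $\omega$. It therefore equals its mean, which is $\sum_S\|a_S\|^2=3rB(1/3)^2$. Hence

$$f(x)=\frac{1}{3rB(1/3)^2}\sum_S(a_S^Tx)_+-\frac1L\big((0,0,1)^Tx\big)_+$$

is feasible, and $P\le1/B(1/3)+1/L$.

**NO case.** Put $B_0=B(1/3-\delta)\ge1$. Give $x_\omega$ the multiplier $\Pr[\omega]/B_0$. Spread a total mass $m=(L^2+6)^{-1/2}$ uniformly over the negative samples. We show that $H(\lambda)\le1$.

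By (5), every point of $K_-$ has squared norm at most $m^2(9/4+3+L^2)\le1$. So it is within distance $1$ of $0\in K_+$.

The subset sums of $K_+$ are the vectors $a_S/B_0$. Since $K_-/B_0\subseteq K_-$, it suffices to find $\zeta\in K_-$ with $\|a_S-\zeta\|\le B_0$.

If $\tau\ge2$, then $2\sum_k\nu_k^2\le2\tau\le\tau^2$, and $\zeta=0$ works by (6).

Otherwise, choose a copy $k$ maximizing $\nu_k$, and write $\nu=\nu_k$ and $p=p(S_k)$. Since $2\sum_j\nu_j^2-\tau^2\le2\nu\tau-\tau^2\le\nu^2$ and $\tau\ge\nu$, equation (6) gives $\|a_S\|\le B(\nu)$. Take

$$\zeta=\frac{16}{r^2}\,\mathbb E_e\big[\mathbf 1[e\subseteq S_k]\,x_{e,k}\big].$$

This lies in $K_-$, because $m\ge16/r$ for large $r$. By (8), $a_S^T\zeta\ge4p/r^2$.

Apply (5) to the union of the copies, in which the selected edges form a fraction $p/r$. For large $r$ this gives

$$\|\zeta\|^2\le\frac{256}{r^2}\Big[\frac{p^2}{r^2}\Big(\frac94+L^2\Big)+\frac{3p}{r}\Big]\le\frac p{r^2}.$$

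Lemma 4 gives $\nu^2\le(1/3-\delta)^2+6p$. Therefore

$$\|a_S-\zeta\|^2\le B(\nu)^2-7p/r^2\le B_0^2.$$

By Lemma 3, $P\ge1/B_0+m=1/B_0+1/L-O(r^{-3})$.

**The gap.** We have $1/B(\nu)=1-\nu^2/(2r^2)+O(r^{-3})$ and $\delta\le1/6$. So the two bounds differ by at least $\delta/(4r^2)-O(r^{-3})$. Both are $1+O(1/r)$, so their ratio exceeds $1+\delta/(5r^2)$ for large $r$. ∎

### A.3 Proof of Theorem 6

**Construction.** Take the graph of Lemma 4, and put $\theta=1/r$ and $\alpha=101/200$. Let $z_v$ be orthogonal vectors with $\|z_v\|^2=1/\mu(v)$. Use the following weighted samples.

| Sample | Label | Weight |
|---|---|---|
| $x_0=(1,0)$ | $+1$ | $1$ |
| $x_v=(-\alpha\theta,z_v)$ | $+1$ | $\theta\mu(v)$ |
| $x_e=(\theta/2,-z_v-z_{v'})$ for $e=\{v,v'\}$ | $-1$ | $\theta/(8\lvert E\rvert)$ |

The total weight is $W=1+9\theta/8$. Set

$$\beta=1-\frac{\theta^2}{200}\Big(\frac23+\frac\delta2\Big).$$

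Multiplying the objective by $8r|E|$ makes all weights integers, so they can be implemented by repeating samples.

All signed inner products are at least $-\alpha\theta$. The vector $(1,2\,\mathbb E_\mu z_v)$ has norm $\sqrt5$ and inner product at least $1$ with every $s_i$. Hence $Q^2\le20$, and the dataset is $11\theta$-separable.

For $S\subseteq V$ of measure $\nu$, put $a_S=x_0+\theta\sum_{v\notin S}\mu(v)x_v$. Then

$$\|a_S\|^2=1-\frac{\theta^2(1-\nu)}{100}+O(\theta^4),\qquad a_S^Tx_e=\frac\theta2-\theta|e\setminus S|+O(\theta^3).$$

**YES case.** Take an independent set $S$ of measure $1/3$, and let $f(x)=(a_S^Tx)_+$. This network vanishes on the negative samples and is at most $1$ on the positive samples. The weighted sum of its values is at least $\|a_S\|^2$. So its objective is at most

$$W-\|a_S\|^2+\beta\|a_S\|=W-\frac{\delta\theta^2}{400}+O(\theta^4).$$

**NO case.** Let $\lambda$ be the vector of weights. All points of $K_-$, and all subset sums of $K_+$ that omit $x_0$, have norm $O(\theta)$. The remaining subset sums are the $a_S$.

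Put $p=p(S)$ and $\zeta=\frac\theta8\mathbb E_e[\mathbf 1[e\subseteq S]\,x_e]\in K_-$. Then $2a_S^T\zeta=\theta^2p/8+O(\theta^4)$. By (5), $\|\zeta\|^2\le\theta^2p/16+O(\theta^4)$. Lemma 4 now gives, for large $r$,

$$\|a_S-\zeta\|^2\le1-\theta^2\Big(\frac{1-\nu}{100}+\frac p{16}\Big)+O(\theta^4)\le1-\frac{\theta^2}{100}\Big(\frac23+\delta\Big)+O(\theta^4)\le\beta^2.$$

Thus $H(\lambda)\le\beta$. By Lemma 3(c), applied to the repeated samples, the weighted optimum is at least $W$. The ratio of the two bounds exceeds $1+\delta/(500r^2)$ for large $r$. ∎

### A.4 Proof of Theorem 7

We use Håstad's theorem [8] on systems of equations $\xi_{i_1}\xi_{i_2}\xi_{i_3}=b$ over $\{\pm1\}$, each with three distinct variables. For every small fixed $\eta>0$, it is NP-hard to distinguish systems in which a fraction $1-\eta$ can be satisfied from systems in which at most $1/2+\eta$ can.

Set $\eta=1/(36N^2)$, and replace the system by two disjoint copies of itself.

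**Construction.** Let $\mu$ be the law of a random variable of a random equation. Let $\Omega$ consist of the pairs $(i,\sigma)$, with $i\sim\mu$ and $\sigma$ a uniform sign. Choose vectors with

$$z_\omega^Tz_{\omega'}=\frac{\mathbf 1[\omega=\omega']}{\Pr[\omega]}-1.$$

Every vector in their span has the form $Z(h)=\mathbb E[h(\omega)z_\omega]$ with $\mathbb Eh=0$. For such $h$, we have $Z(h)^Tz_\omega=h(\omega)$ and $\|Z(h)\|^2=\mathbb Eh^2$.

There is one sample $j$ for each equation and each $\sigma\in\{\pm1\}^3$:

$$y_j=b\,\sigma_1\sigma_2\sigma_3,\qquad s_j=\Big(\sum_{a=1}^3z_{i_a,\sigma_a},\ o_j\Big),\qquad x_j=y_js_j.$$

The $o_j$ are mutually orthogonal, with lengths chosen so that $\|s_j\|^2=R^2:=n/N^2$. Repeating all equations equally often increases $n$ without changing the $z_\omega$. With polynomially many repetitions, we can therefore arrange $R/2\le\|o_j\|\le R$.

We have $s_i^Ts_j\ge-9=-9N^2R^2/n$. The vector $(0,\sum_jo_j/\|o_j\|^2)$ has inner product $1$ with every $s_j$, and norm at most $2N$. So $Q\le4N$, and the dataset is $144N^2$-separable.

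**YES case.** Fix a good assignment $\xi$, and let $m_j=\sum_a\sigma_a\xi_{i_a}$. For $k\in\{\pm1,\pm3\}$, define $h_k(i,\sigma)=\pm(\sigma\xi_i+k/3)$, with opposite signs on the two copies. Then

$$\mathbb Eh_k=0,\qquad \mathbb Eh_k^2=1+k^2/9,\qquad |(Z(h_k),0)^Tx_j|=|m_j+k|.$$

If $m$ is a sum of three signs, their product is

$$\tfrac12|m+3|-\tfrac12|m-3|-|m+1|+|m-1|.$$

Using $|z|=z_++(-z)_+$, we obtain a network of norm $2\sqrt2+4\sqrt{10}/3<8$. Its margin is $1$ on samples from satisfied equations, and $-1$ on the set $J$ of remaining samples.

Add the linear function with weight vector $(0,2\sum_{j\in J}o_j/\|o_j\|^2)$. This makes every margin equal to $1$. Since $|J|\le\eta n$, its two neurons cost at most $8N\sqrt\eta=4/3$. Thus $P\le10$.

**NO case.** Define $T(\phi_1,\phi_2,\phi_3)=\mathbb E[b\,\phi_1(i_1)\phi_2(i_2)\phi_3(i_3)]$, over a random equation with its variables in random order.

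Applying soundness to $\xi$ and $-\xi$ gives $|T(\xi,\xi,\xi)|\le2\eta$ for sign vectors. By multilinearity in the coordinates, this extends to vectors with entries in $[-1,1]$. Polarization then bounds $|T|$ by $\frac{27}6\cdot2\eta=9\eta$ on any three such vectors.

Now let $\phi$ be complex with $|\phi|\le1$. Splitting into real and imaginary parts gives the first bound below, and Cauchy–Schwarz gives the second:

$$|T(\phi,\phi,\phi)|\le\min\{72\eta,\ \mathbb E_\mu|\phi|^2\}.\tag{9}$$

Take $\lambda_j=1/n$, and consider $w=(Z(h),w')$ with $\mathbb Eh=0$ and $\|w\|\le1$. Removing $w'$ changes $\mathbb E_j[y_j(w^Tx_j)_+]$ by at most $\mathbb E_j|o_j^Tw'|\le R/\sqrt n=1/N$.

For $w'=0$, put $G_j=\sum_ah(i_a,\sigma_a)$. Since $\mathbb E_jG_j=0$,

$$\mathbb E_j[y_j(w^Tx_j)_+]=\tfrac12\mathbb E_j\big[G_j+y_j|G_j|\big]=\tfrac12\mathbb E_j\big[y_j|G_j|\big].$$

Write $h(i,\sigma)=h_0(i)+\sigma h_1(i)$, so that $\mathbb E_\mu h_1^2\le1$. Averaging over the signs gives

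$$\mathbb E_j[y_je^{\mathrm itG_j}]=T(\phi_t,\phi_t,\phi_t),\qquad\phi_t=\mathrm i\,e^{\mathrm ith_0}\sin(th_1).$$

We have $\mathbb E_\mu|\phi_t|^2\le t^2$ and $\mathbb E_jy_j=0$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$ and (9) therefore yield

$$\big|\mathbb E_j[y_j|G_j|]\big|\le\frac2\pi\int_0^\infty\frac{\min\{72\eta,t^2\}}{t^2}\,dt=\frac4\pi\sqrt{72\eta}\le\frac2N.$$

Thus $H(\lambda)\le2/N$, and $P\ge N/2$.

For the hinge loss, set $\beta=2/N$. The optimum is at most $20/N$ in the YES case. It is at least $1$ in the NO case, by Lemma 3(c). ∎

### A.5 Proof of Theorem 8

For a weighted graph with stationary measure $\mu$, let $\Delta$ be the identity minus the random-walk operator. Put $\operatorname{cut}(S)=\langle\mathbf 1_S,\Delta\mathbf 1_S\rangle_\mu$.

We use [14, Theorem 3.5] with two parts, together with the standard lower bound on Gaussian noise sensitivity. These give an absolute $c_1>0$ with the following property. Under the hypothesis, for all small $\varphi>0$ and all $\iota>0$, it is NP-hard to distinguish:

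- YES: some set of measure $1/2$ has cut at most $\varphi$.
- NO: every set of measure $\nu$ has cut at least $c_1\sqrt\varphi\,\nu(1-\nu)-\iota$.

Fix a small $\varphi$ with $c_1\sqrt\varphi$ rational. For large $r$, set

$$\kappa=\frac r{r-1},\qquad \iota=r^{-3},\qquad \theta=\frac1{c_1\sqrt\varphi\,r}\le\frac14.$$

On $r$ disjoint copies of the graph, let $M=I-\theta\Delta$. This operator is positive definite, fixes constants, and has nonnegative entries. So there are vectors $z_\omega$ such that $Z(h)=\mathbb E[h(\omega)z_\omega]$ satisfies

$$Z(h)^Tz_\omega=(1+\kappa)\big((Mh)(\omega)-\mathbb Eh\big).$$

Their mean is zero, and their inner products are at least $-(1+\kappa)$. The positive samples $x_\omega=(1,z_\omega)$ thus have $Q=1$ and are $\kappa$-separable.

**NO case.** In the notation of Section A.2,

$$\|a_S\|^2=1+\frac{\kappa(\tau-\tau^2)}{r^2}-\frac{(1+\kappa)\theta}r\sum_k\operatorname{cut}(S_k)\le1+\frac{\kappa(\sum_k\nu_k^2-\tau^2)}{r^2}+\kappa\theta\iota\le1+r^{-3}.$$

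Lemma 3 with $\lambda_\omega=\Pr[\omega]$ gives $P\ge1-r^{-3}$.

**YES case.** The bisections partition the vertices into $2r$ sets $S$, each of measure $t=1/(2r)=(\kappa-1)/(2\kappa)$. Put $w_S=(1-t,-Z(M^{-1}\mathbf 1_S))$. Then $w_S^Tx_\omega=1+\kappa t$ for $\omega\notin S$. Since $M^{-1}\preceq I+2\theta\Delta$,

$$\|w_S\|^2\le\rho(\kappa)^2+6\theta\varphi/r.$$

The average of $(w_S^Tx)_+/\rho(\kappa)^2$ over these sets is feasible. Hence $P\le(1+O(\sqrt\varphi/r^2))/\rho(\kappa)$.

Since $\rho(\kappa)-1\sim1/(8r^2)$, the relative gap is at least $(1-O(\sqrt\varphi)-o(1))(\rho(\kappa)-1)$. For an arbitrary $\kappa$ near $1$, use $r=\lceil\kappa/(\kappa-1)\rceil$, which loses only a further factor $1-o(1)$. Choosing $\varphi$ small in terms of $c'$ completes the proof. ∎
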